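# Multi-Agent Learning with Noise and Arbitrary Finite Delays: A Quasianalytic Threshold

Claude

*Autonomous unpublished manuscript*

We study learning in continuous games when feedback is noisy and its delays are only known to be finite. The players know the action sets, share a round counter and receive timestamped feedback. They neither observe each other's actions nor have a communication channel. We give a deterministic rule, using only noisy realized rewards, under which the sequence of play converges almost surely to a Nash equilibrium in every concave game with real-analytic rewards and semialgebraic action sets. No stability or uniqueness of equilibrium is required. The same rule works for quasianalytic rewards, and on an open dense set of smooth concave games. Among Denjoy–Carleman classes of rewards, quasianalyticity is the exact threshold: every non-quasianalytic class contains three strongly monotone games on which no uncoupled rule achieves this guarantee. The results are asymptotic, and the rule signals through vanishing perturbations of the actions.

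**Key words:** multi-agent learning; delayed feedback; uncoupled dynamics; mirror descent; quasianalytic functions.

## 1. Introduction

In multi-agent online learning, several agents repeatedly choose actions and revise them using feedback about their own rewards. The basic question is whether the actions actually played converge to a Nash equilibrium when this feedback is noisy and late.

Zhou, Mertikopoulos, Bambos, Glynn and Tomlin [18] study this question in $\lambda$-variationally stable games. Their delayed mirror descent converges under exact gradients with delays of order $t\log t$, and under noisy gradients with bounded delays. They leave open the combination of noise, arbitrary asynchrony and unbounded delays.

A growth condition on delays is difficult for a player to verify, since it concerns the feedback of the other players. We therefore ask: in which games can equilibrium be learned almost surely if we assume only that feedback eventually arrives?

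The difficulty is that a player who is waiting looks like a player who has converged. Its opponents then drift to a best response, and best responses can cycle even in strongly monotone games. The waiting player could reveal its status by perturbing its action, but convergence forces these perturbations to vanish. So the answer depends on whether arbitrarily small perturbations can be felt, which is a unique continuation property of the rewards.

### 1.1. Related Work

First, last-iterate convergence in stable games is known with noisy gradients [16], with delayed gradients [18], and, in strictly monotone games, with realized rewards whose delays grow sublinearly [13]. Bistritz et al. [3] allow superlinear delays and obtain convergence of weighted averages to coarse correlated equilibria. Esposito et al. [7] treat arbitrary delays in two-player zero-sum games with a common delay sequence. With unrelated and unrestricted delays, the classical theory [2] relies on conditions such as contraction in a maximum norm. Jaggard et al. [15] prove non-convergence results for asynchronous dynamics with limited memory.

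Second, the possibilities and limits of uncoupled learning without delays are studied in [12, 9, 10]. In particular, Germano and Lugosi [10] obtain almost sure convergence from realized rewards in generic finite games. Our main theorem is a possibility result in this tradition.

Third, several of our tools are borrowed. Communication through actions appears in [11, 5]. The waiting rule of Section 4 is a synchronizer in the sense of Awerbuch [1]. Our impossibility proof adapts the locking-sequence argument of Blum and Blum [4] and, like [8], exploits the ambiguity of silence. The facts about quasianalytic functions come from [14, 17, 6].

### 1.2. Our Contributions

We introduce *transparent* games, in which all influence between players can be traced through small perturbations. *Tame* games satisfy an additional error bound. Tame games include all quasianalytic games on semialgebraic action sets and an open dense set of smooth games. For timestamped noisy feedback with arbitrary finite delays, we prove three results.

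1. With gradient feedback and regular mirror maps, a gated form of mirror descent converges in every transparent game that has a unique, $\lambda$-variationally stable equilibrium (Theorem 4.2).
2. With either gradients or realized rewards, one rule converges to a single Nash equilibrium in every tame game that is concave or variationally stable (Theorem 5.2). The game may have a continuum of equilibria.
3. In every non-quasianalytic Denjoy–Carleman class, each uncoupled rule fails with positive probability, for some delays, on one of three fixed strongly monotone games (Theorem 6.1).

The last two results give the threshold (Corollary 6.2). Proofs are in the appendix.

## 2. Problem Setup

### 2.1. Reward Structure

**Definition 2.1.** A *continuous game* has $N\ge2$ players, compact convex action sets $\mathcal X_i\subset\mathbb R^{d_i}$ with nonempty interior, and rewards $u_i$ on $\mathcal X=\prod_i\mathcal X_i$. Both $u_i$ and $v_i=\nabla_{x_i}u_i$ are Lipschitz continuous.

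Sets such as simplices are viewed inside their affine hulls. On profiles we use the norm $\|\mathbf x\|=\max_i\|x_i\|_2$.

The game is *concave* if each $u_i$ is concave in $x_i$. Following [18], it is *$\lambda$-variationally stable*, for weights $\lambda_i>0$, if its set $\mathcal X^*$ of Nash equilibria is nonempty and
$$\sum_i\lambda_i\langle v_i(\mathbf x),x_i-x_i^*\rangle\le0\qquad(\mathbf x\in\mathcal X,\ \mathbf x^*\in\mathcal X^*),\tag{2.1}$$
with equality only if $\mathbf x\in\mathcal X^*$.

The *gap* of player $i$ is the nonnegative Lipschitz function
$$g_i(\mathbf x)=\max_{z\in\mathcal X_i}\langle v_i(\mathbf x),z-x_i\rangle .$$
A profile is *stationary* if all gaps vanish. Such a profile exists by Brouwer's theorem, applied to the Euclidean projection of $\mathbf x+v(\mathbf x)$ onto $\mathcal X$. Stationary profiles are Nash equilibria in concave games. The same holds in variationally stable games, since stationarity forces equality in (2.1).

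### 2.2. Examples

The three motivating examples of [18] are concave games on polytopes. Their rewards are real-analytic in the following cases: linear Cournot oligopolies, Kelly auctions with positive entry barriers, and atomic splittable congestion games with polynomial costs. The last class need not be variationally stable. Mixed extensions of finite games are also concave and analytic.

### 2.3. Learning under Delays and Noise

In round $t=0,1,\dots$, the profile $\mathbf x^t$ generates the observation $f_i(\mathbf x^t)+\xi_i^t$ for player $i$. Here $f_i=v_i$ under *gradient feedback* and $f_i=u_i$ under *reward feedback*.

**Assumption 2.1.** Each observation is delivered, with its timestamp, at the end of its own round or of some later round.

**Assumption 2.2.** For some $a\in(0,1)$, we have $\sum_{s\le t}\xi^s=O(t^a)$.

Assumption 2.2 holds almost surely for the noise of [18], namely martingale differences with bounded conditional second moments. Indeed, $\sum_t\xi^t/(t+1)^{3/4}$ then converges almost surely, and Kronecker's lemma applies. Our positive results hold for every pair of delay and noise sequences satisfying the two assumptions. In particular, the delays may be chosen adversarially as functions of the noise.

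A rule is *uncoupled* if $x_i^t$ depends only on $t$, on the deliveries to player $i$ before round $t$, and possibly on a random seed. The rule may use the player's index, $N$, the action sets and the type of feedback. It has no prior knowledge of the rewards.

## 3. Transparent and Tame Games

### 3.1. Definitions

For $\mathbf p\in\mathcal X$ and $r\in(0,1]$, let $\mathcal X(\mathbf p,r)=(1-r)\mathbf p+r\mathcal X\subset\mathcal X$.

**Definition 3.1.** Player $j\ne i$ is *audible* to $i$, written $j\to i$, if there are $\kappa,r_0>0$ with the following property. For all $\mathbf p\in\mathcal X$ and $r\le r_0$, the set $\mathcal X(\mathbf p,r)$ contains profiles $\mathbf x,\mathbf x'$ that differ only in the action of $j$ and satisfy
$$\|f_i(\mathbf x)-f_i(\mathbf x')\|\ge r^\kappa .$$

Let $A(i)$ consist of $i$ and all players with a directed path to $i$. A *component* is a strongly connected component of this graph.

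**Definition 3.2.** A game is *transparent* if each $f_i$ depends only on the actions of the players in $A(i)$.

A transparent game is *tame* if the following holds for every component $\mathcal C$ with an outgoing edge and every $\mathbf x_{-\mathcal C}$. The function $g=\max_{i\in\mathcal C}g_i(\cdot,\mathbf x_{-\mathcal C})$ satisfies
$$\operatorname{dist}\big(\mathbf q,g^{-1}(0)\big)\le K g(\mathbf q)^\theta\qquad(\mathbf q\in\mathcal X_{\mathcal C})\tag{3.1}$$
for some $K,\theta>0$.

If the graph is strongly connected, the game is automatically tame. The players know neither the graph nor any of these constants.

### 3.2. A Sufficient Condition for Audibility

**Lemma 3.1.** *Let $f_i$ be smooth near $\mathcal X$, and let $j\ne i$. Suppose that at each point of $\mathcal X$, some partial derivative of $f_i$, of any order but involving a coordinate of $x_j$, is nonzero. Then $j\to i$.*

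### 3.3. Classes of Tame Games

A *weight sequence* $M=(M_k)_{k\ge0}$ has $M_0=1$, with $M_k/k!$ nondecreasing and log-convex. A game belongs to the *Denjoy–Carleman class* $C^M$ if its rewards are smooth on a neighborhood of $\mathcal X$ and satisfy there, for some $R$,
$$|\partial^\beta u_i|\le R^{|\beta|+1}M_{|\beta|}\qquad\text{for all multi-indices }\beta .$$
We call $M$ *quasianalytic* if $\sum_kM_k/M_{k+1}=\infty$.

The choice $M_k=k!$ gives the real-analytic games. The sequence $M_k=k!\,(\log(k+e))^{sk}$, with $s\ge0$, is quasianalytic exactly when $s\le1$.

**Proposition 3.2.** *The following hold under either type of feedback.*

1. *If $M$ is quasianalytic, every $C^M$ game is transparent. It is tame if its action sets are semialgebraic.*
2. *For fixed action sets, the tame games contain an open dense subset of the smooth concave games, in the $C^\infty$ topology on $\mathcal X$.*

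## 4. Gated Mirror Descent under Arbitrary Delays and Noise

### 4.1. Signaling with Vanishing Perturbations

Both of our rules divide time into *epochs* $n=1,2,\dots$ with a fixed timetable. At the start of epoch $n$, player $i$ selects a *base point* $p_i^n\in\mathcal X_i$ and a *message* of $n^4$ bits.

Let $\eta_n=2^{-\sqrt n}$. Fix $\eta_n$-nets $Z_i^n\subset\mathcal X_i$ of size $2^{O(\sqrt n)}$, and put $Z^n=\prod_iZ_i^n$. To *probe* $z_i$ means to play $(1-\frac1n)p_i^n+\frac1nz_i$.

The epoch consists of *slots* of $2^n$ rounds, during which all actions are constant. A player's *reading* of a slot is the average of the observations generated for it in that slot.

**Measurement slots.** In one slot, everyone plays the base point. Then, for each $i$ and $z_i\in Z_i^n$, there is a slot in which $i$ probes $z_i$ and the others play their base points.

- Under gradient feedback, let $\hat v_i^n$ be the reading of the first slot, and set $\hat g_i^n=\max_{z\in\mathcal X_i}\langle\hat v_i^n,z-p_i^n\rangle$.
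- Under reward feedback, subtract the reading of the first slot from the largest reading of $i$'s own probes. Let $\hat g_i^n$ be $n$ times this difference.

**Signaling slots.** A *sweep* of player $j$ has one slot for each $(\mathbf z,z_j')\in Z^n\times Z_j^n$. Every player $l\ne j$ probes $z_l$. Player $j$ probes $z_j'$ if the sweep is *loud*, and $z_j$ if it is *quiet*. Player $i$ *detects* the sweep if two of its slots with the same $\mathbf z$ have readings more than $\eta_n$ apart.

The players send their messages in turn. A 1 is sent as a loud sweep followed by a quiet one, and a 0 in the opposite order. Player $i$ *decodes* the message of $j$ if it detects exactly one sweep in each pair. Otherwise it discards that message.

**Lemma 4.1.** *Under Assumption 2.2, there are $n_0$ and $K$ such that the following hold for all $n\ge n_0$.*

1. *If $i$ decodes an epoch-$n$ message from $j$, the decoded message is correct and $f_i$ depends on $x_j$. If $j\to i$, then $i$ does decode it.*
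2. *$|\hat g_i^n-g_i(\mathbf p^n)|\le K/n$. Under gradient feedback, also $\|\hat v_i^n-v_i(\mathbf p^n)\|\le K/n$.*
3. *Every profile played in epoch $n$ is within $K/n$ of $\mathbf p^n$.*

An epoch is *complete* for $i$ once all its observations for $i$ have arrived. Let $m_i(n)$ be the latest epoch that is complete for $i$ at the start of epoch $n$. Assumption 2.1 gives
$$m_i(n)\to\infty .\tag{4.1}$$

### 4.2. Convergence in Variationally Stable Games

Let $h_i$ be continuous and strongly convex on $\mathcal X_i$. Its mirror map and Fenchel coupling are
$$\Phi_i(y)=\arg\max_{x\in\mathcal X_i}\{\langle x,y\rangle-h_i(x)\},\qquad F_i(x,y)=h_i(x)-\langle x,y\rangle+h_i^*(y).$$
As in [18], we assume that the mirror maps are *regular*: $\Phi_i(y^k)\to x$ implies $F_i(x,y^k)\to0$. The common step sizes satisfy $\alpha^k>0$, $\alpha^k\to0$ and $\sum_k\alpha^k=\infty$.

**Algorithm 1 (Gated mirror descent, player $i$).** Start with a counter $k_i=0$ and any $y_i$. At the start of epoch $n$:

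1. Let $m=m_i(n)$. The gate is open if $m$ exists, the player's own counter in epoch $m$ equaled its current counter $k_i$, and every counter it decoded from epoch $m$ is at least $k_i$.
2. If the gate is open, set $y_i\leftarrow y_i+\alpha^{k_i}\hat v_i^m$ and $k_i\leftarrow k_i+1$.
3. Use the base point $\Phi_i(y_i)$ and send $k_i$ as the message.

**Theorem 4.2.** *Consider a transparent, $\lambda$-variationally stable game with gradient feedback and a unique Nash equilibrium $\mathbf x^*$. Under Assumptions 2.1 and 2.2, Algorithm 1 with regular mirror maps gives $\mathbf x^t\to\mathbf x^*$.*

**Remark 4.1.** The gate eventually keeps the counters in each component within $N$ of each other. Measured in updates, the delays are therefore bounded. The Fenchel coupling argument of [18] then applies to one component at a time.

## 5. Learning without Variational Stability

Without stability, we replace gradient steps by a search. Every query of the search has to be played, so the queries themselves must converge.

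### 5.1. A Search with Convergent Queries

Let $\varepsilon_k=2^{-k^2}$. Fix $\varepsilon_k^2$-nets $Q_i^k\subset\mathcal X_i$ of size $2^{O(k^2)}$. For a set $\mathcal C$ of players, put $Q_{\mathcal C}^k=\prod_{i\in\mathcal C}Q_i^k$. Let $\rho_0=\infty$ and $\rho_\ell=2^{-\ell}$ for $\ell\ge1$.

**Algorithm 2 (Anchored search).** Fix an anchor $\mathbf a_0\in\mathcal X_{\mathcal C}$. In stage $k=1,2,\dots$:

1. For the levels $\ell=k-1,k-2,\dots,0$, query one by one the points $\mathbf q\in Q_{\mathcal C}^k$ with $\|\mathbf q-\mathbf a_\ell\|\le\rho_\ell$.
2. As soon as some $\mathbf q$ is accepted, at level $\ell$, set $\mathbf a_{\ell+1}=\dots=\mathbf a_k=\mathbf q$ and end the stage.
3. If nothing is accepted, set $\mathbf a_k=\mathbf a_{k-1}$.

**Lemma 5.1.** *Let $g\ge0$ be Lipschitz on $\mathcal X_{\mathcal C}$ and have a zero. Suppose that, for all large $k$, stage $k$ accepts queries with $g\le\varepsilon_k/2$ and rejects those with $g>2\varepsilon_k$. Then the sequence of all queries converges to a zero of $g$. If (3.1) holds, then for large $k$ every query of stage $k$ is within $6\cdot2^{-k}$ of the limit.*

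### 5.2. Decentralizing the Search

Each component runs its own search, directed by its member of least index. In epoch $n$, player $i$ prepares a *record* containing:

- the date $n$ and an estimate $\hat A_i$ of $A(i)$;
- if it directs a search, its *order*, which consists of the current stage and pending query;
- a *log* of the stage $k_i^m$ and base point $p_i^m$ that it used in each epoch $m<n$;
- for each epoch $m$ complete for it, the *report* $\hat g_i^m$, clipped to $[0,1]$ and rounded to a multiple of $1/m$.

A message is a list of records, with at most one for each sequence of distinct players ending at the sender. We call this sequence the record's *route*.

**Algorithm 3 (Decentralized anchored search, player $i$).** Start at stage 1 with a base point in $Q_i^1$. At the start of epoch $n$:

1. Collect the records in the messages decoded from epoch $m_i(n)$ whose routes avoid $i$, and append $i$ to these routes. Let $\hat A_i$ consist of $i$ and the first players of the routes. For each such player, consult its most recently dated record.
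2. Let $\hat{\mathcal C}_i$ consist of $i$ and those $j\in\hat A_i$ whose record has $i\in\hat A_j$.
3. If $i=\min\hat{\mathcal C}_i$, run Algorithm 2 for $\hat{\mathcal C}_i$, restarting whenever this set changes. Answer at most one query per epoch. A pending query $\mathbf q$ of stage $k$ is answered once the logs and reports, including $i$'s own, show an epoch $m\ge\varepsilon_k^{-2}$ such that:
   - every $j\in\hat{\mathcal C}_i$ has $p_j^m=q_j$ and a report for $m$;
   - every $j\in\hat A_i\setminus\hat{\mathcal C}_i$ has $k_j^m\ge2k^2$.

   For the first such $m$, accept $\mathbf q$ if all these reports are at most $\varepsilon_k$, and reject it otherwise.
4. Take the stage and base point from the order of player $\min\hat{\mathcal C}_i$. If no such order includes $i$, keep the previous ones.
5. Send the records collected in step 1, together with the new record of $i$ on the route $(i)$.

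A record dated $n$ involves only stages at most $n$, and an epoch-$n$ message contains only dates at most $n$. Decoded strings that violate the format are discarded. Messages therefore have $O(n^3)$ bits and fit into $n^4$ bits for large $n$. The finitely many that do not fit are truncated.

### 5.3. Convergence to Nash Equilibrium

**Theorem 5.2.** *In every tame game, with either type of feedback and under Assumptions 2.1 and 2.2, the play of Algorithm 3 converges to a stationary profile. If the game is concave or $\lambda$-variationally stable, the limit is a Nash equilibrium.*

**Remark 5.1.** The proof has three steps.

1. Early decoding errors disappear because routes have bounded length. Each player then identifies its component.
2. Every query is eventually answered, because all delays are finite.
3. By (3.1), the stage of an upstream player bounds its remaining movement. A downstream component can therefore evaluate its limiting subgame accurately, even if the upstream players never hear from it.

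**Remark 5.2.** The theorem covers all the examples of Section 2.2. In a finite game, let each player draw a pure action from $x_i^t$ and observe only the realized reward. If the delays do not anticipate future draws, the sampling error is a bounded martingale difference. The mixed strategies then converge almost surely to a Nash equilibrium, in every finite game and under arbitrary finite delays.

## 6. Necessity of Quasianalyticity

A game is *strongly monotone* if $\langle v(\mathbf x)-v(\mathbf x'),\mathbf x-\mathbf x'\rangle\le-\mu\|\mathbf x-\mathbf x'\|^2$ for some $\mu>0$ and all $\mathbf x,\mathbf x'$. Such a game is concave and variationally stable, and has a unique equilibrium $\mathbf x^*$. A *schedule* is a deterministic choice of finite delays.

**Theorem 6.1.** *Let $M$ be a weight sequence that is not quasianalytic. There are strongly monotone $C^M$ games $G,G_{+1},G_{-1}$ on $[-1,1]^2$ with the following property.*

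*Let both players observe their rewards and their gradients, with independent standard Gaussian noise. Suppose that an uncoupled rule, possibly using shared randomness, converges almost surely to equilibrium in $G_{+1}$ and $G_{-1}$ under every schedule. Then, under some schedule, its play in $G$ satisfies*
$$\mathbb P\big(\|\mathbf x^t-\mathbf x^*\|\ge\tfrac34\text{ for all large }t\big)>0 .$$

**Remark 6.1.** The players do not interact in $G_{\pm1}$. In $G$, a player whose opponent stays near an endpoint sees exactly what it would see in one of these two games. Because of the noise, no finite history lets it rule that game out, so it must converge to a best response. Withholding feedback from the two players in turn then produces a cycle.

**Corollary 6.2.** *For a weight sequence $M$, the following are equivalent.*

1. *$\sum_kM_k/M_{k+1}=\infty$.*
2. *For any $N$ and any semialgebraic action sets, some uncoupled rule with reward feedback converges almost surely to a Nash equilibrium in every concave $C^M$ game, under all finite delays and all martingale-difference noise with bounded conditional second moments.*
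3. *With the feedback of Theorem 6.1, some uncoupled rule converges almost surely to equilibrium in every strongly monotone two-player $C^M$ game on $[-1,1]^2$, under every schedule.*

*Proof.* Proposition 3.2 and Theorem 5.2 show that 1 implies 2. Statement 2 implies 3 by ignoring the gradients. Theorem 6.1 shows that 3 implies 1. ∎

## 7. Discussion and Future Work

For analytic concave games on semialgebraic action sets, almost sure learning needs neither a growth condition on the delays nor variational stability. For smooth games, even strong monotonicity does not suffice, although our rule can fail only on a nowhere dense set of smooth concave games.

These results concern possibility. Both rules are very slow, and we claim no regret guarantee for them. Unlike the algorithms of [18], they use timestamps and deliberate signaling. In particular, we do not decide whether delayed mirror descent itself tolerates noise together with $O(t\log t)$ delays. A natural next question is how fast one can learn when the audibility exponent $\kappa$ is known.

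## Appendix. Proofs

### A. Proofs of Lemma 3.1 and Proposition 3.2

**Lemma 3.1.** By compactness, there are an integer $d$ and $c>0$ with the following property. At every $\mathbf p\in\mathcal X$, some coordinate $\psi$ of $f_i$ has a Taylor coefficient of modulus at least $c$, on a monomial of degree at most $d$ that involves $x_j$.

For a polynomial $P$ of degree at most $d$, define
$$|P|_{\mathbf p}=\max\{|P(\mathbf w)-P(\mathbf w')|:\ \mathbf w,\mathbf w'\in\mathcal X-\mathbf p,\ \mathbf w_{-j}=\mathbf w'_{-j}\}.$$
Monomials that do not involve $w_j$ do not affect this quantity. On the span of the remaining monomials it is a norm, because $\mathcal X$ has nonempty interior. It is also continuous in $(\mathbf p,P)$. Hence $|P|_{\mathbf p}$ is at least $c'$ times the largest absolute coefficient of a monomial involving $w_j$, where $c'>0$ does not depend on $\mathbf p$.

Apply this to the degree-$d$ Taylor polynomial of $\mathbf w\mapsto\psi(\mathbf p+r\mathbf w)$. We obtain two profiles in $\mathcal X(\mathbf p,r)$, differing only in $x_j$, at which $\psi$ differs by at least $cc'r^d-O(r^{d+1})$, uniformly in $\mathbf p$. This exceeds $r^{d+1}$ for small $r$. ∎

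We use two published results.

- **The Denjoy–Carleman theorem** [14, §1.3]. Let $M$ be log-convex. If $\sum_kM_k/M_{k+1}=\infty$, a $C^M$ function on an interval whose Taylor series vanishes at a point is identically zero. If the sum is finite, there are nonzero, nonnegative $C^M$ functions on $\mathbb R$ with arbitrarily small support.
- **The Łojasiewicz inequality.** For a quasianalytic weight sequence $M$, the real field expanded by the $C^M$ functions restricted to compact boxes is o-minimal and polynomially bounded [17]. In such a structure, let $g,h$ be continuous definable functions on a compact set, with $g^{-1}(0)\subset h^{-1}(0)$. Then $|h|\le K|g|^\theta$ for some $K,\theta>0$ [6, 4.14].

**Proposition 3.2, part 1.** Suppose that $j\neq i$ is not audible to $i$. By Lemma 3.1, the Taylor series of $\nabla_{x_j}f_i$ vanishes at some $\mathbf p\in\mathcal X$. Along any segment in $\mathcal X$ starting at $\mathbf p$, the coordinates of $\nabla_{x_j}f_i$ belong to the class of the shifted sequence $(M_{k+2})$. This sequence is log-convex and its series still diverges. Thus $\nabla_{x_j}f_i=0$ on $\mathcal X$, which proves transparency.

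Now let the action sets be semialgebraic. Covering $\mathcal X$ by the interiors of finitely many small boxes shows that the $u_i$ and $v_i$ are definable on $\mathcal X$. So the function $g$ in (3.1) is definable, as is the distance to its nonempty zero set. The Łojasiewicz inequality gives (3.1).

**Part 2.** Let $D=\dim\mathcal X$. For each $i$, let $s$ be the first coordinate of $x_{i-1}$, with indices modulo $N$, and let $\psi_i$ be the first coordinate of $f_i$. Consider the condition that, for every $i$, the functions
$$\partial_s\psi_i,\ \dots,\ \partial_s^{D+1}\psi_i$$
have no common zero on $\mathcal X$. This condition is open. By Lemma 3.1 it makes the audibility graph strongly connected, so the game is tame.

For density, let $P(s)=\sum_{\ell=1}^{D+1}c_\ell s^\ell$. Add $P(s)$ to $u_i$ under reward feedback, or $x_{i,1}P(s)$ under gradient feedback. This preserves concavity and adds $P$ to $\psi_i$.

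For each $\mathbf x$, the equations $\partial_s^\ell(\psi_i+P)(\mathbf x)=0$, $1\le\ell\le D+1$, form a triangular system. Its unique solution $c(\mathbf x)\in\mathbb R^{D+1}$ is Lipschitz in $\mathbf x$. The set $c(\mathcal X)$ has measure zero, so there are arbitrarily small coefficient vectors outside it. ∎

### B. Proof of Lemma 4.1

Epoch $n$ has $2^{O(\sqrt n)}$ slots, so it ends by round $2^{n+O(\sqrt n)}$. The total noise in a slot is a difference of two partial sums. By Assumption 2.2, there is therefore $c>0$ such that, for large $n$, every reading has error at most $2^{-cn}=o(\eta_n)$.

In a quiet sweep, slots with the same $\mathbf z$ use the same profile. So quiet sweeps are not detected for large $n$. For the same reason, $i$ detects no sweep of $j$ if $f_i$ does not depend on $x_j$. This proves the first assertion of part 1.

If $j\to i$, apply Definition 3.1 with $\mathbf p=\mathbf p^n$ and $r=1/n$, and round the two corresponding points of $\mathcal X$ to the nets. A loud sweep then contains two slots with the same $\mathbf z$ whose readings differ by at least $n^{-\kappa}-O(\eta_n)$. This exceeds $\eta_n$ for large $n$, so every loud sweep is detected.

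Part 2 is immediate under gradient feedback. Under reward feedback, Lipschitz continuity of $v_i$ gives
$$n\Big[u_i\big(p_i+\tfrac1n(z_i-p_i),\mathbf p_{-i}\big)-u_i(\mathbf p)\Big]=\langle v_i(\mathbf p),z_i-p_i\rangle+O(1/n).$$
The net and the noise add an error of $O(\eta_n+n2^{-cn})$. Part 3 follows from the definition of a probe. ∎

### C. Proof of Theorem 4.2

Let $k_i^n$ be the counter of $i$ in epoch $n$. Let $y_i^k$ be its dual variable after $k$ updates, and put $q_i^k=\Phi_i(y_i^k)$.

**Step 1: all counters diverge.** Otherwise, choose a player $i$ with the smallest finite limit $k$. In all late epochs its counter equals $k$ and all counters are at least $k$. By Lemma 4.1 and (4.1), its gate opens again, a contradiction.

**Step 2: counters in a component stay close.** Suppose $j\to i$. Once $m_i(n)\ge n_0$, player $i$ moves from $k$ to $k+1$ only after $j$ has reached $k$. Thus $k_i^n\le k_j^n+1$ for large $n$. Following paths in both directions gives $|k_i^n-k_j^n|\le N$ for $i,j$ in the same component.

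**Step 3: reduction to a synchronous recursion.** We treat the components in topological order. Fix a component $\mathcal C$, and assume that the base points of all its upstream players converge to their coordinates of $\mathbf x^*$.

The update of $i\in\mathcal C$ from $k$ to $k+1$ uses an epoch $m\ge k$ with $k_i^m=k$. For large $k$, each $j\in\mathcal C$ has $p_j^m=q_j^l$ for some $l$ with $|l-k|\le N$. The mirror maps are Lipschitz, the gradient estimates are bounded and $\alpha^k\to0$, so $\|q_j^l-q_j^k\|\to0$. Transparency and Lemma 4.1 now give
$$y_i^{k+1}=y_i^k+\alpha^k\big(v_i(\mathbf q_{\mathcal C}^k,\mathbf x^*_{-\mathcal C})+o(1)\big)\qquad(i\in\mathcal C).$$

**Step 4: convergence.** Put $F^k=\sum_{i\in\mathcal C}\lambda_iF_i(x_i^*,y_i^k)$. If $h_i$ is $\sigma_i$-strongly convex, then [18, Lemma 4.1] gives
$$F_i(x,y)\ge\tfrac{\sigma_i}2\|\Phi_i(y)-x\|^2,$$
$$F_i(x,y')\le F_i(x,y)+\langle y'-y,\Phi_i(y)-x\rangle+\tfrac1{2\sigma_i}\|y'-y\|^2 .$$
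Consequently,
$$F^{k+1}\le F^k+\alpha^k\Big(\sum_{i\in\mathcal C}\lambda_i\langle v_i(\mathbf q_{\mathcal C}^k,\mathbf x^*_{-\mathcal C}),q_i^k-x_i^*\rangle+o(1)\Big).$$

Fix $\delta>0$. By regularity, $F^k\ge\delta$ keeps $\mathbf q_{\mathcal C}^k$ outside a neighborhood of $\mathbf x_{\mathcal C}^*$. By (2.1) and compactness, the sum is then at most $-2c$ for some $c=c(\delta)>0$.

So, for large $k$, we have $F^{k+1}\le F^k-c\alpha^k$ if $F^k\ge\delta$, and $F^{k+1}\le2\delta$ otherwise. Since $\sum_k\alpha^k=\infty$, it follows that $\limsup_kF^k\le2\delta$. As $\delta$ is arbitrary, $\mathbf q_{\mathcal C}^k\to\mathbf x_{\mathcal C}^*$, which completes the induction. Part 3 of Lemma 4.1 gives $\mathbf x^t\to\mathbf x^*$. ∎

### D. Proof of Lemma 5.1

Let $S=g^{-1}(0)$. For all large $k$ and every $\ell<k$, we claim:

$(*)$ If $\operatorname{dist}(\mathbf a_\ell,S)\le\rho_\ell/2$ at the start of stage $k$, then the stage ends with an acceptance at a level at least $\ell$.

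Indeed, take a net point within $\varepsilon_k^2\le\rho_\ell/2$ of a point of $S$ nearest to $\mathbf a_\ell$. It belongs to the search region of level $\ell$, and its value of $g$ is $O(\varepsilon_k^2)\le\varepsilon_k/2$.

Taking $\ell=0$ shows that every late stage accepts some $\mathbf q^k$. Since $g(\mathbf q^k)\le2\varepsilon_k$, compactness gives $\operatorname{dist}(\mathbf q^k,S)\to0$.

Fix $\ell\ge1$. If a sufficiently late stage ends below level $\ell$, it places $\mathbf a_\ell$ within $\rho_\ell/2$ of $S$. By $(*)$, this never happens again. So eventually all stages end at levels at least $\ell$, and $\mathbf a_\ell$ is constant.

The algorithm always maintains $\|\mathbf a_{l+1}-\mathbf a_l\|\le\rho_l$ for consecutive anchors. All late queries are therefore within $\sum_{l\ge\ell}\rho_l=2\rho_\ell$ of $\mathbf a_\ell$. As $\ell$ is arbitrary, the queries form a Cauchy sequence. Their limit is $\lim_k\mathbf q^k\in S$.

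Under (3.1), for large $k$,
$$\operatorname{dist}(\mathbf q^k,S)\le K(2\varepsilon_k)^\theta\le\rho_k/2 .$$
Stage $k+1$ starts with $\mathbf a_k=\mathbf q^k$. By $(*)$, all its queries, including $\mathbf q^{k+1}$, are within $2^{-k}$ of $\mathbf q^k$. Summing these bounds, $\mathbf q^k$ is within $2\cdot2^{-k}$ of the limit. So the queries of stage $k+1$ are within $3\cdot2^{-k}=6\cdot2^{-(k+1)}$ of it. ∎

### E. Proof of Theorem 5.2

**Step 1: the records become correct.** We claim that, for every $m_0$ and all large $n$, the following hold for each player $i$.

- Every record that $i$ collects or prepares in epoch $n$ is a true record of the first player on its route, dated at least $m_0$. That player belongs to $A(i)$.
- Every simple path ending at $i$ in the audibility graph occurs as the route of such a record.

We use induction on the length of the route, which is at most $N$. For the route $(i)$ the claim is immediate. A longer route comes from a message sent by some $j$ in epoch $m_i(n)$, and $m_i(n)\to\infty$. By Lemma 4.1, for large $n$ this message is correctly decoded and $f_i$ depends on $x_j$. Transparency gives $j\in A(i)$, hence $A(j)\subset A(i)$. Moreover, the message is always decoded when $j\to i$. The induction hypothesis, applied to $j$ in epoch $m_i(n)$, proves both assertions.

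It follows that eventually $\hat A_i=A(i)$ for all $i$. Applying the claim again, $\hat{\mathcal C}_i$ is eventually the component of $i$. Each component thus eventually has one uninterrupted search. Its members follow true orders from that search, and the dates of those orders tend to infinity.

We now prove the following for each component $\mathcal C$, in topological order.

(a) The stages of its members diverge, and their base points converge to some $\mathbf x_{\mathcal C}^*$.

(b) The gaps of its members vanish at $\mathbf x_{\mathcal C}^*$, given the limits of the upstream players.

(c) If $\mathcal C$ has an outgoing edge, then $\|p_j^m-x_j^*\|\le6\cdot2^{-k_j^m}$ for all $j\in\mathcal C$ and all large $m$.

Let $U=A(i)\setminus\mathcal C$, for any $i\in\mathcal C$. Every component in $U$ has an outgoing edge, so (a) and (c) are available for its members. Define
$$g(\mathbf q)=\max_{i\in\mathcal C}g_i(\mathbf q,\mathbf x_U^*).$$
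The remaining coordinates are irrelevant by transparency. This function is Lipschitz, and it has a zero by Brouwer's theorem.

**Step 2: every query is answered.** Suppose that a query $\mathbf q$ of stage $k$ stays pending forever. By Step 1, $\mathbf p_{\mathcal C}^m=\mathbf q$ for all large $m$. By (a), also $k_j^m\ge2k^2$ for all $j\in U$ and all large $m$.

Fix such an $m\ge\varepsilon_k^{-2}$. This epoch eventually becomes complete for every member of $\mathcal C$, and its report appears in all their later records. By Step 1, the director eventually holds all the required entries and answers the query, a contradiction. Each stage has finitely many queries, so the stages diverge.

**Step 3: late answers are accurate.** For large $k$, an answer in stage $k$ uses true records of an epoch $m\ge\varepsilon_k^{-2}$. By (c),
$$\|p_j^m-x_j^*\|\le6\cdot2^{-2k^2}=6\varepsilon_k^2\qquad(j\in U).$$
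By Lemma 4.1, the largest report from $\mathcal C$ therefore equals $\min\{1,g(\mathbf q)\}+O(\varepsilon_k^2)$. The hypothesis of Lemma 5.1 holds, so the queries converge to a zero $\mathbf x_{\mathcal C}^*$ of $g$.

The members follow orders whose dates diverge, which gives (a) and (b). Tameness and the last assertion of Lemma 5.1 give (c). This completes the induction.

Thus $\mathbf p^n$ converges to a stationary profile. By part 3 of Lemma 4.1, so does $\mathbf x^t$. ∎

### F. Proof of Theorem 6.1

**The games.** By the Denjoy–Carleman theorem, there is an even, nonnegative $C^M$ function with integral one and support in $[-\frac1{12},\frac1{12}]$. Let $\varphi$ be its convolution with $s\mapsto\max\{-1,\min\{1,3s/2\}\}$. Then $\varphi$ is odd and belongs to $C^M$. It satisfies $0\le\varphi'\le\frac32$, and $\varphi(s)=\operatorname{sign}s$ for $|s|\ge\frac34$. For $b=\pm1$, define
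$$G:\quad u_1=-\tfrac12x_1^2+x_1\varphi(x_2),\qquad u_2=-\tfrac12x_2^2-x_2\varphi(x_1),$$
$$G_b:\quad u_i=-\tfrac12x_i^2+bx_i\qquad(i=1,2).$$

In $G$, the symmetric part of the Jacobian of $v$ has diagonal entries $-1$ and off-diagonal entries of modulus at most $\frac34$. So $G$ is strongly monotone, and its equilibrium is $(0,0)$. The game $G_b$ is strongly monotone with equilibrium $(b,b)$.

If $bx_2\ge\frac34$, player 1 has the same reward and gradient in $G$ as in $G_b$. If $bx_1\ge\frac34$, player 2 has the same reward and gradient in $G$ as in $G_{-b}$.

**Step 1: finite histories do not affect the limit.** Let $\omega$ contain all the randomness of the rule. Let $H(T,b)$ be the process that uses $G$ before round $T$ and $G_b$ from round $T$ on.

Fix a schedule. In each of our games, the joint law of $\omega$ and the observations generated before round $T$ has a strictly positive density with respect to the product of the law of $\omega$ and Lebesgue measure. Given these data, the later observations have the same conditional law in $H(T,b)$ as in $G_b$. The two processes therefore have the same null sets. In particular, play in $H(T,b)$ converges almost surely to $(b,b)$.

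Note also that, in $H(T,b)$, a player's actions do not depend on the deliveries made to its opponent from round $T$ on.

**Step 2: parking a player.** Say that $i$ is *parked at $b$ at time $T'$* if, with no deliveries in rounds $T'$ and later, it would play $bx_i^t\ge\frac34$ for all $t\ge T'$. This event is determined by $\omega$ and the deliveries to $i$ before round $T'$.

Fix $T$, the delivery times before $T$, a player $i$, a sign $b$ and $\delta>0$. We claim that there are $T'>T$ and deterministic delivery times for $i$ in rounds $T,\dots,T'-1$ such that:

- all outstanding observations of $i$ are delivered at the end of round $T$;
- in $H(T,b)$, player $i$ is parked at $b$ at time $T'$ with probability at least $1-\delta$.

Suppose not. Deliver all outstanding observations of $i$ at the end of round $T$, and then withhold its feedback. Since the claim fails, there is a finite waiting period during which $bx_i^t<\frac34$ occurs with probability greater than $\delta$. At the end of this period, deliver everything outstanding and repeat. The failure of the claim applies again at each repetition.

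With any finite delays for the opponent, this defines a schedule. Under it, $bx_i^t<\frac34$ occurs with probability greater than $\delta$ in each of infinitely many disjoint periods. It therefore occurs infinitely often with probability at least $\delta$, contradicting Step 1.

**Step 3: alternation.** Apply Step 2 with $T=0$, $i=2$, $b=1$ and $\delta=\frac12$, and call the resulting time $T_1$. Deliver nothing to player 1 before $T_1$. Let $E_1$ be the event that player 2 is parked at $1$ at time $T_1$. It has positive probability in $G_{+1}$. By the positivity of the densities in Step 1, it has some probability $\pi>0$ in $G$.

Suppose that delivery times are fixed before $T_k$. Suppose also that, on an event $E_k$ determined by $\omega$ and the observations before $T_k$, player $j$ is parked at $b_k$ at time $T_k$. Let $i$ be the other player. Put $b=b_k$ if $i=1$, and $b=-b_k$ if $i=2$.

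Apply Step 2 with $T=T_k$ and $\delta=\pi2^{-k-1}$. This gives $T_{k+1}$ and the deliveries to $i$. Deliver nothing to $j$ in rounds $T_k,\dots,T_{k+1}-1$.

Couple $G$ and $H(T_k,b)$ by using the same $\omega$ and the same noise. On $E_k$, player $j$ satisfies $b_kx_j^t\ge\frac34$ throughout these rounds. So player $i$ has identical actions and observations in the two processes before round $T_{k+1}$. Let $E_{k+1}$ be the part of $E_k$ on which $i$ is parked at $b$ at time $T_{k+1}$. Then, in $G$,
$$\mathbb P(E_{k+1})\ge\mathbb P(E_k)-\pi2^{-k-1}.$$

Each player receives all its outstanding observations at every second step, so the construction defines a deterministic schedule of finite delays. The event $\bigcap_kE_k$ has probability at least $\pi/2$ in $G$. On this event, $\|\mathbf x^t\|\ge\frac34$ for every $t\ge T_1$. ∎
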